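# Compact Linearizations of the Bertsimas–Lulli–Odoni Rerouting Model Need Polynomially Many Additional Variables, Even Unbounded Integer Ones

Claude

*Autonomous unpublished manuscript*

The air traffic flow management model of Bertsimas, Lulli, and Odoni (2011) represents rerouting without new variables, but its sector capacity constraints are nonlinear. This paper shows that no compact linear version of the model retains that economy. Consider $N$ flights and two alternative routes. For large $N$, any system of $m$ linear inequalities that describes the feasible schedules with the model's variables and $k$ additional ones satisfies $(k+1)\log(m+2)\ge N^{1/1000}$. The additional variables may be continuous or unbounded integers, and the coefficients may be arbitrary real numbers. The proof rests on a general theorem: in a linear description of a 0-1 set, additional integer variables can be replaced by integer affine functions from a list whose length does not depend on the coefficients.

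The bound extends to formulations that tolerate an overload of $\Delta$ flights, with $N/(\Delta+1)$ in place of $N$. Conversely, if the tolerated overload is a fixed fraction of the number of flights, logarithmically many binary variables and polynomially many inequalities suffice on every instance.

*Subject classifications:* transportation: air traffic; programming: integer, theory.

## 1. Introduction

Rerouting tends to enlarge air traffic flow management (ATFM) models. With fixed routes, one variable per flight, sector, and period is enough (Bertsimas and Stock Patterson 1998). Models with route choice commonly index their variables by arcs (Agustín et al. 2012), routes (Zhu and Wei 2019), or trajectories (Balakrishnan and Chandran 2014).

Bertsimas, Lulli, and Odoni (2011) keep the sector variables and express rerouting through constraints alone, which they single out as a key feature of their model. The price is a maximum in each term of each sector capacity constraint. A linear solver needs these maxima removed, and the usual remedies cost either one variable per term or exponentially many inequalities. We ask how much a better linearization could save.

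For continuous additional variables, existing tools answer such questions. One projects the variables out and applies the midpoint argument of Jeroslow (1975) and Kaibel and Weltge (2015). Integer variables destroy the convexity behind that argument, and §3.3 shows that they can be exponentially more economical. Cevallos et al. (2018) bound numbers of integer variables through extension complexity. Their method does not apply here, because the convex hull of our instance has a compact extended formulation, obtained by dynamic programming over two sector loads.

With $k$ binary additional variables, a formulation describes a union of $2^k$ polyhedra. This is a depth-three threshold circuit of the kind studied, up to complementation, by Hansen and Podolskii (2015). The published estimates that we know for such polyhedra require subquadratically many inequalities (Kabanets et al. 2020) or inverse-polynomial density (O'Donnell et al. 2019). With general integer variables, the union has no evident size bound. Parametric integer programming provides one (Kannan 1992, Eisenbrand and Shmonin 2008), but it depends on the encoding length of the coefficients.

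We remove that dependence for 0-1 sets and use the result to prove a polynomial lower bound for the rerouting model. We know of no published bound of this strength for an explicit 0-1 set that allows unbounded integer variables, arbitrary coefficients, and any polynomial number of inequalities.

Section 2 defines the problem and states the theorems. Section 3 proves them, apart from one proposition whose proof fills the appendix. Section 4 discusses what remains open. Logarithms are to base 2.

## 2. The Mathematical Model

### 2.1. The Formulation and Its Linearizations

**The Decision Variables.** The binary variable $w^f_{j,t}$ indicates that flight $f$ has reached sector or airport $j$ by period $t$. It is zero before its time window and keeps its last value afterward.

**The Constraints.** Let $\mathscr L^f_j$ be the set of elements that $f$ may enter directly after $j$. The capacity constraints, numbered (3) by Bertsimas et al. (2011), are

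$$\sum_f \max\Big\{0,\;w^f_{j,t}-\sum_{j'\in\mathscr L^f_j}w^f_{j',t}\Big\}\le S_j(t).\tag{1}$$

We call the left-hand side the *load*. All other constraints of the model are linear.

**Linearizations.** Take $m$ linear inequalities with real coefficients in $w$ and $k$ additional variables, each continuous or integer. The system *accepts* a binary vector $w$ if some values of the additional variables satisfy it. It is a *linearization with tolerance $\Delta$* if

- it accepts every feasible schedule, and
- every accepted $w$ satisfies the other constraints and has all loads at most $S_j(t)+\Delta$.

Tolerance zero means an exact formulation. Every 0-1 vector is the unique optimum of some linear objective, so the first requirement is unavoidable for constraints meant to serve all linear objectives.

### 2.2. The Two-Route Instance

Let $N$ be a multiple of four. Each of $N$ flights leaves airport $o$ in period 1, enters either sector $A$ or sector $B$ in period 2, and lands at airport $d$ in period 3 or 4. Minimum travel times are one, the maximum flight duration is three, and no flight is continued. Both sectors have capacity $N/4$ in period 3. All other capacities equal $N$.

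Write $u_f=w^f_{A,2}=1-w^f_{B,2}$ and $v_f=1-w^f_{d,3}$. The feasible schedules are exactly the pairs $u,v\in\{0,1\}^N$ with

$$\sum_f u_fv_f\le N/4,\qquad \sum_f(1-u_f)v_f\le N/4.\tag{2}$$

### 2.3. Main Results

**THEOREM 1.** *Let $\Delta\ge0$ be an integer, and suppose that $R=N/(\Delta+1)$ exceeds an absolute constant. Every linearization of the two-route instance with tolerance $\Delta$ satisfies*

$$(k+1)\log(m+2)\ge R^{1/1000}.$$

The next theorem shows that the tolerance must enter the bound.

**THEOREM 2.** *Consider any instance with $N$ flights, at most $M$ variables, and at most $M$ constraints (1), where $M\ge2$. For $0<\varepsilon\le1/2$, it has a linearization with tolerance $\varepsilon N$ that uses $\lceil\log M\rceil$ additional binary variables and replaces (1) by $M^{O(1/\varepsilon^2)}$ inequalities.*

Apply Theorem 2 to the two-route instance with $\varepsilon=(\Delta+1/2)/N$. For large $R$, the least value of $(k+1)\log(m+2)$ then lies between $R^{1/1000}$ and $O(R^2\log^2N)$. It is therefore determined up to a polynomial when also $R\ge\log N$.

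Unbounded integer variables are handled by a result that is not specific to ATFM.

**THEOREM 3.** *Let $B\in\mathbb R^{m\times k}$, and let $b:\mathbb R^n\to\mathbb R^m$ be affine. There is a list of at most*

$$2^{O(k^3\log((m+k)n))}$$

*affine maps $\mathbb R^n\to\mathbb R^k$ with integer coefficients that has the following property. Whenever $x\in\{0,1\}^n$ and $By\le b(x)$ has a solution $y\in\mathbb Z^k$, some map on the list sends $x$ to such a solution.*

## 3. Size of the Linearizations

### 3.1. Removing the Integer Variables

We branch on flat directions, as Kannan (1992) and Eisenbrand and Shmonin (2008) do, and the shrinking step below is theirs. The new point is that the polytopes $\{y:By\le b(x)\}$ have few approximate shapes, whatever the coefficients. This follows from a weak form of a lemma of Goemans (see Radzik 1998).

**PROPOSITION 1.** *The values of a real affine function on $\{0,1\}^n$ meet only $O(n^3)$ of the intervals $(2^{j-1},2^j]$, $j\in\mathbb Z$.*

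PROOF OF PROPOSITION 1. Otherwise there are $n+2$ points with positive values, each value at least $4(n+1)!$ times the preceding one. By Cramer's rule, their vectors $(1,x)$ satisfy a nontrivial integer relation with coefficients at most $(n+1)!$ in absolute value. The values satisfy the same relation. This is impossible, because its last nonzero term outweighs all the others together. □

The *width* of a convex body $Y\subset\mathbb R^k$ along $c$ is $\max_Yc\cdot y-\min_Yc\cdot y$. We use two classical facts.

- If $g$ is the centroid of $Y$, then $\max_Yc\cdot y-c\cdot g$ is at least $1/(k+1)$ times this width.
- There is $f(k)=O(k^2)$ such that $Y$ contains an integer point whenever its width along every nonzero integer vector is at least $f(k)$ (Kannan and Lovász 1988).

PROOF OF THEOREM 3. Add $2k$ bounds on $y$, wide enough to retain an integer solution for every $x\in\{0,1\}^n$ that has one. Let $m$ now count these rows too. We use induction on $k$ over systems in which $By\le0$ implies $y=0$. For $k=0$ there is nothing to prove.

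Increase all right-hand sides by a constant so small that no $x\in\{0,1\}^n$ gains an integer solution. Fix an $x$ for which $Y=\{y:By\le b(x)\}$ contains an integer point. Then $Y$ is a full-dimensional polytope. Each of its vertices is the value at $x$ of one of at most $m^k$ affine maps, one for each basis of rows.

*The shape of $Y$.* For a nonzero row $B_j$, let $h_j>0$ be the width of $Y$ along $B_j$. Let $h_j^*$ be $h_j$ rounded up to a power of two. The number $h_j$ is the value at $x$ of one of $m^{2k}$ affine functions. By Proposition 1, only $O(m^{2k+1}n^3)$ pairs $(j,h_j^*)$ occur as $x$ varies.

Choose a set $J$ of $k$ rows that maximizes the absolute determinant of the vectors $B_j/h_j^*$, and put

$$\Pi=\{y:|B_jy|\le h_j^*\text{ for }j\in J\}.$$

At most $(O(m^{2k+1}n^3))^k$ such parallelepipeds occur. By Cramer's rule, $|B_jy|\le kh_j^*\le2kh_j$ on $\Pi$ for every nonzero row. With $g$ the centroid of $Y$, it follows that

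$$g+\frac{\Pi}{2k(k+1)}\subseteq Y\subseteq g+\Pi.\tag{3}$$

*A branching direction.* For each $\Pi$, fix a nonzero integer vector $c$ along which $\Pi$ has least width, say $\lambda$. The entries of $c$ are coprime. Let $y^0$ be a vertex of $Y$ minimizing $c\cdot y$, and put $F=2k(k+1)f(k)$. We claim that $Y$ has an integer point with

$$0\le c\cdot y-c\cdot y^0\le F.\tag{4}$$

If $\lambda\le F$, any integer point of $Y$ will do. Otherwise shrink $Y$ toward $y^0$ by the factor $F/\lambda$. By (3), the shrunken body has width at most $F$ along $c$ and at least $f(k)$ along every nonzero integer vector. It contains the required point.

*Eliminating one variable.* Given $c$, the number $c\cdot y^0$ is the value at $x$ of one of $m^k$ affine functions. Round the coefficients of that function down to integers, and call the result $\ell$. This lowers its values on the cube by at most $n+1$. Thus (4) gives

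$$c\cdot y=\ell(x)+t\qquad\text{for an integer }0\le t\le F+n+1.$$

Over all $x$, only $2^{O(k^2\log(mn))}$ such equations occur. For each one, make $c\cdot y$ a coordinate by a unimodular change of variables, and substitute $\ell(x)+t$ for it. The result is a system of the same kind, with $m$ rows and $k-1$ integer variables. The substitution has integer coefficients, so it turns the list for the smaller system into integer affine maps for the original one. Multiplying the counts over $k$ levels proves the theorem. □

### 3.2. The Lower Bound

For a graph with edge set $E$, let $Q(x)=\sum_{\{i,j\}\in E}x_ix_j$. The appendix proves the following statement.

**PROPOSITION 2.** *For every sufficiently large integer $K$, there is a graph on $n=K^{100}$ vertices with the following property. If a polyhedron is defined by at most $2^K$ inequalities and contains at least $2^{n-K}$ points of $\{0,1\}^n$, then $Q$ takes both even and odd values on those points.*

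PROOF OF THEOREM 1. Put $h=\Delta+1$, and take the largest $K$ with $K^{200}\le R/2$. The graph of Proposition 2 then has $h|E|\le N/4$. Let $c$ be the most frequent value of $Q$ on the cube. It is attained at no fewer than $2^n/n^2$ points.

We turn $x\in\{0,1\}^n$ into a schedule that depends affinely on $x$.

- For each edge $\{i,j\}$ with $i<j$, give $h$ flights the values $(u_f,v_f)=(x_i,x_j)$ and $h$ flights the values $(0,1-x_j)$.
- Give $N/4-hc$ flights the values $(1,1)$.
- Give $N/4-h(|E|-c)$ flights the values $(0,1)$.

This uses $N/2+h|E|\le N$ flights, and the rest receive $(0,0)$. The two loads in (2) are $N/4\pm h(Q(x)-c)$. The schedule is feasible if $Q(x)=c$ and overloads a sector by more than $\Delta$ otherwise. Substituting it into the linearization gives a system that accepts exactly the points with $Q(x)=c$.

Project out the continuous variables. By Farkas's lemma, one inequality is needed for each extreme ray of the projection cone. Such a ray is determined by its support, which has at most $k+1$ elements. Hence at most $(m+1)^{k+1}$ inequalities remain.

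Now substitute each map of Theorem 3 for the integer variables. The accepted set becomes the set of cube points in a union of at most $2^{K'}$ polyhedra, each with at most $2^{K'}$ inequalities, where

$$K'=O\big((k+1)^4\log((m+2)n)\big).$$

One of these polyhedra contains at least $2^{n-K'}/n^2$ cube points, and $Q$ is constant on them. Proposition 2 forces $K'+2\log n>K$. Therefore

$$(k+1)\log(m+2)=\Omega\big((K/\log K)^{1/4}\big).$$

Since $K=\Theta(R^{1/200})$, this exceeds $R^{1/1000}$ for large $R$. □

### 3.3. Trade-Off Between Size and Overload

The upper bound adapts the sampling arguments used for approximate counting (Ajtai 1983, Lautemann 1983).

PROOF OF THEOREM 2. A *sample* consists of $d=\lceil2\varepsilon^{-2}\ln(16M^2)\rceil$ flights, drawn uniformly and independently. A binary vector *passes* the sample if, for every constraint (1), the sampled terms sum to at most $d(S_j(t)/N+\varepsilon/2)$. Flights that cannot use the sector contribute zero. Expanding the maxima expresses this condition by at most $M2^d$ linear inequalities.

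Every term of (1) is 0 or 1. By Hoeffding's inequality, a feasible schedule fails a sample with probability at most $1/(16M)$. A vector with an overload above $\varepsilon N$ passes with probability at most $1/16$.

A *battery* consists of $2M$ independent samples, all of which must be passed. The two error probabilities become at most $1/8$ and $2^{-8M}$. Draw $2^k$ independent batteries, with $k=\lceil\log M\rceil$. The probability that some feasible schedule fails them all, or that some vector with an overload above $\varepsilon N$ passes one, is at most

$$2^M8^{-M}+2^M\cdot2M\cdot2^{-8M}<1.$$

Fix batteries for which neither happens, and label them by $\{0,1\}^k$. To the right-hand side of each inequality of a battery, add $d$ times the Hamming distance from its label to a binary vector $y$. This distance is affine in $y$. It switches off every battery except the one that $y$ selects. □

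REMARK 1. Continuous variables cannot achieve this, as the method of Kaibel and Weltge (2015) shows. Take the two-route instance with $\Delta\le N/20$. Random sets of density $1/3$ give $2^{\Omega(N)}$ sets $T$ of flights with $|T|\ge0.32N$, such that $|T\cap T'|\le N/4$ and $|T\setminus T'|\le N/4$ for distinct members. The schedules $(1_T,1_T)$ and $(1_{T'},1_{T'})$ must be rejected. Their midpoint is also the midpoint of the feasible schedules $(1_T,1_{T'})$ and $(1_{T'},1_T)$, so no valid inequality rejects both. With $k$ continuous variables and no integer ones, projection gives $(k+1)\log(m+1)=\Omega(N)$.

## 4. Conclusions

The absence of additional variables in the model of Bertsimas et al. (2011) depends on the nonlinearity of its capacity constraints. Already with one fork and one joint, an exact linearization with polynomially many inequalities needs $N^{\Omega(1)}$ additional variables. Neither large coefficients nor general integer variables avoid this. Tolerating an overload proportional to $N$ reduces the number to $O(\log N)$.

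The lower bound is asymptotic. Its exponent has not been optimized and is too small to matter at operational sizes. It also does not cover formulations that discard feasible schedules for the sake of one objective. The usual exact linearization of (2) has $2N$ additional variables, and we have not determined whether $N^{1-o(1)}$ are needed when integer variables are allowed.

## Appendix

We prove Proposition 2. Suppose that $Q$ has constant parity on the cube points of a polyhedron $P$. We perturb a base point by sparse noise, conditioned to lie in a lattice, and track the probability of landing in $P$.

Because of the parity condition, a small part of the noise often carries the base point across an inequality of $P$. The remaining noise is nearly symmetric, so it often fails to carry the point back. Conditioning on that inequality therefore raises the probability of $P$ by a constant factor. A local limit theorem then restores the original form of the noise, and the step can be repeated until the probability exceeds one.

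**Notation.** Put

$$L=K^2,\quad n=L^{50},\quad p_0=L^{-27},\quad\rho=L^{16},\quad\tau=L^{-6},\quad\delta=L^{-1}.$$

Thus $p_0\rho^2=L^5$, $np_0=L^{23}$, and $np_0^2=L^{-4}$. All estimates are uniform as $K\to\infty$. We write $\|\cdot\|$ for the Euclidean norm and $\langle t\rangle$ for the distance from $t$ to $\mathbb Z$. Vectors indexed by a subset of $[n]$ are extended by zeros when needed.

**The Graph.** We require that, for every nonempty vertex set $U$ with $|U|\le n/100$, at least $n/4$ vertices have an odd number of neighbors in $U$. In a uniformly random graph, a given $U$ fails with probability at most $e^{-0.12n}$. There are at most $e^{0.06n}$ sets $U$, so such a graph exists.

**The Polyhedron.** Assume that $P$ contradicts the proposition. On the cube, every linear inequality is equivalent to one with integer data of absolute value at most $2^{n^2}$ (Muroga et al. 1961). Make this replacement and add the bounds $0\le x\le1$. Now $P$ has at most $2^{K+1}$ inequalities, and $Q$ has constant parity on $P\cap\mathbb Z^n$.

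For an inequality $a\cdot x\le\beta$ of $P$, let $a^{(\ell)}$ be $a/2^\ell$ rounded toward zero. Put $\mathcal D=\{x\in\mathbb Z^n:\|x\|_1\le2n\}$. The next proposition is a variant of the decomposition of thresholds into equations in Hansen and Podolskii (2010).

**PROPOSITION 3.** *The solutions of $a\cdot x\le\beta$ in $\mathcal D$ split into at most $n^5$ pieces. Each piece is the subset of $\mathcal D$ on which $a^{(\ell)}\cdot x$ and $a^{(\ell-1)}\cdot x$ take given values, for some $1\le\ell\le n^2+1$.*

PROOF OF PROPOSITION 3. Put $g_\ell=a^{(\ell)}\cdot x-\beta/2^\ell$. On $\mathcal D$ we have $|g_{\ell-1}-2g_\ell|\le2n$. Hence, if $|g_\ell|>2n$, every $g_j$ with $j<\ell$ has the same sign and absolute value above $2n$.

Assign to $x$ the least $\ell\ge1$ with $|g_\ell|\le2n$, which exists because $|g_{n^2+1}|\le1$. The triple $(\ell,g_\ell,g_{\ell-1})$ takes $O(n^4)$ values. Any point of $\mathcal D$ with the same $g_\ell$ and $g_{\ell-1}$ is assigned the same $\ell$ and has the same sign of $g_0$. □

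### A.1. The Lattices

A *query* consists of a row $a$, a level $\ell$, and a prime $q\le n^9$. It contributes the vectors $a^{(\ell)}/q$ and $a^{(\ell-1)}/q$. We consider all lists of at most $20K$ queries. There are $e^{O(L)}$ lists. The vectors of a list generate a group $\Gamma\subset(\mathbb R/\mathbb Z)^n$ with $\log|\Gamma|=O(K\log K)$.

Given $I\subseteq[n]$, let $\mathcal L$ consist of the vectors in $\mathbb R^I$ that agree modulo 1 with the restriction of an element of $\Gamma$. Given also a subspace $V\subseteq\mathbb R^I$, put

$$\Lambda=\{z\in\mathbb Z^I:\theta\cdot z\in\mathbb Z\text{ for all }\theta\in\mathcal L+V\}.$$

Note that $\Lambda$ is orthogonal to $V$.

**PROPOSITION 4.** *One can attach to each list a set $I$ with $|I|\ge0.99n$ and a rational subspace $V$ of dimension $d\le\log|\Gamma|$, so that the following hold.*

*(a) $V$ has a basis $\theta_1,\dots,\theta_d$ with $\|\theta_j\|\le\rho$ and $\mathcal L+V=\mathcal L+\sum_j[-\frac12,\frac12]\theta_j$.*

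*(b) $\|\theta\|_\infty\le\tau\|\theta\|/\rho$ for all $\theta\in V$.*

*(c) Every $\theta\in\mathcal L+V$ with $\|\theta\|_\infty\le1/2$ and $\|\theta\|\le\rho$ lies in $V$.*

*(d) The empty list has $I=[n]$ and $\Lambda=\mathbb Z^n$. Extending a list can only shrink $I$ and $\Lambda$.*

PROOF OF PROPOSITION 4. We choose $I$ by means of a dissociated set, as in Chang (2002). Start from the set attached to the list without its last query, or from $[n]$ for the empty list.

Repeat the following step while possible. Choose $\xi\in\Gamma$ with $\sum_{i\in I}\langle\xi_i\rangle^2\le4L^4\rho^2$ that is not a $\{0,\pm1\}$-combination of the elements chosen so far. Delete from $I$ every coordinate with $\langle\xi_i\rangle>\tau$.

The chosen elements have distinct subset sums, so there are at most $\log|\Gamma|\le L$ of them. At most $4L^5\rho^2/\tau^2=4n/L$ coordinates are deleted per query, and $o(n)$ in total. When the process stops,

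$$\lambda\in\mathcal L,\quad\|\lambda\|\le2L^2\rho\quad\Longrightarrow\quad\langle\lambda_i\rangle\le L\tau\text{ for all }i\in I.\tag{5}$$

Next start from $V_0=\{0\}$. While some vector $\theta_j$ violates (c) for $V_{j-1}$, put $V_j=V_{j-1}+\mathbb R\theta_j$. Since $\theta_j\in\mathcal L+V_{j-1}$, property (a) holds at every stage. We show by induction that $j\le\log|\Gamma|$, that (b) holds for $V_j$, and that $V_j$ has a basis $\lambda^1,\dots,\lambda^j\in\mathcal L$ with $\|\lambda^i\|\le i\rho$ and $\|\lambda^i\|_\infty\le L\tau$.

By (a) and (b) for $V_{j-1}$, write $\theta_j=\lambda^j+v$ with $\lambda^j\in\mathcal L$, $v\in V_{j-1}$, $\|v\|\le(j-1)\rho$, and $\|v\|_\infty\le L\tau$. Then $\|\lambda^j\|\le j\rho$ and $\|\lambda^j\|_\infty\le1/2+L\tau$. By (5), in fact $\|\lambda^j\|_\infty\le L\tau$. The subset sums of $\lambda^1,\dots,\lambda^j$ are distinct and differ by less than one in each coordinate. They are therefore distinct modulo 1, and $2^j\le|\Gamma|$.

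Now let $\theta\in V_j$ with $\|\theta\|\le L^2\rho$. Rounding its coordinates in this basis gives $\lambda\in\mathcal L$ with $\|\theta-\lambda\|\le L^2\rho/2$ and $\|\theta-\lambda\|_\infty\le L^2\tau/2$. By (5), every coordinate of $\theta$ is within $L^2\tau$ of an integer. The same holds for $t\theta$ with $0\le t\le1$, so continuity gives $\|\theta\|_\infty\le L^2\tau$. This is (b). The construction therefore stops, and (c) holds when it does.

For (d), let primes refer to the list extended by one query. By induction on $j$, the restriction of $\theta_j$ to $I'$ lies in $\mathcal L'+V'$, and hence in $V'$ by (c). Thus $\mathcal L+V$ restricts into $\mathcal L'+V'$, which gives $\Lambda'\subseteq\Lambda$. □

### A.2. A Local Limit Theorem

Fix a list, and let a bar denote orthogonal projection onto $V$. We use Fourier inversion on the compact group $\mathcal G=(\mathcal L+V)/\mathbb Z^I$, in the manner of Kuperberg et al. (2017).

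The Haar probability measure of $\mathcal G$ is a constant $c_0$ times $d$-dimensional volume. By (a), $c_0\ge|\Gamma|^{-1}\rho^{-d}$. Consequently,

$$\alpha(r):=c_0(2\pi r)^{-d/2}\ge2e^{-L}\qquad(0<r\le p_0).$$

By (b), the ball $\mathcal B=\{\theta\in V:\|\theta\|\le\rho\}$ embeds in $\mathcal G$. Call a nonnegative vector $\mu\in\mathbb R^I$ *$r$-regular* if

$$\Big|\sum_i\mu_i\theta_i^2-r\|\theta\|^2\Big|\le\tau r\|\theta\|^2\quad(\theta\in V),\qquad\sum_i\mu_i\langle\theta_i\rangle^2\ge\frac{r\rho^2}{4}\quad(\theta\in\mathcal G\setminus\mathcal B).\tag{6}$$

Here and below, $\theta_i$ denotes a coordinate. By (c), the constant vector $r$ is $r$-regular. Fix signs $s\in\{\pm1\}^n$.

**PROPOSITION 5.** *Let $\delta p_0/2\le r\le p_0$, and let $\mu$ be $r$-regular. Let $Y_i$, $i\in I$, be independent with means $\mu_i$. Suppose that all are Poisson, and put $\sigma^2=r$, or that all are binomial with success probability $\delta$, and put $\sigma^2=(1-\delta)r$. Let $X_i=s_iY_i$. If $\omega\in\mathbb Z^I$ and $h=\overline{\omega-\mathbb EX}$ satisfies $\|h\|\le2L\sqrt{p_0}$, then*

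$$\Pr(X\in\omega+\Lambda)=(1+o(1))\,\alpha(\sigma^2)\,e^{-\|h\|^2/(2\sigma^2)}.$$

PROOF OF PROPOSITION 5. The vector $\lambda=h/\sigma^2$ has norm at most $8L^2/\sqrt{p_0}\le\rho$. Since it is orthogonal to $\Lambda$,

$$\Pr(X\in\omega+\Lambda)=\int_{\mathcal G}\mathbb E\,e^{(\lambda+2\pi\mathrm i\theta)\cdot(X-\omega)}\,d\theta.$$

For $\theta\in\mathcal B$, put $\zeta=\lambda+2\pi\mathrm i\theta$. By (b), $|\zeta_i|\le8\tau$, and

$$\ln\mathbb E\,e^{\zeta_i(X_i-\mathbb EX_i)}=\tfrac12\operatorname{Var}(Y_i)\zeta_i^2+O(\mu_i|\zeta_i|^3).$$

By (6) and polarization, the sum over $i$ is $\frac12\sigma^2\sum_i\zeta_i^2+O(\tau r\rho^2)$, and the error is $O(1/L)$. The integrand is therefore

$$(1+o(1))\,e^{-\|h\|^2/(2\sigma^2)}e^{-2\pi^2\sigma^2\|\theta\|^2}.$$

Since $\sigma^2\rho^2=\Omega(L^4)$ and $d\le L$, the ball $\mathcal B$ carries all but a fraction $o(1)$ of this Gaussian. It contributes the stated main term.

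For $\theta\notin\mathcal B$, the modulus of the integrand is its value at $\theta=0$ times the modulus of the characteristic function of $X$ tilted by $e^{\lambda\cdot X}$. The tilted $Y_i$ are still independent Poisson or binomial variables, and their means change by factors $1+o(1)$. By (6), the characteristic function has modulus at most

$$\exp\Big(-\Omega\Big(\sum_i\mu_i\langle\theta_i\rangle^2\Big)\Big)=e^{-\Omega(L^4)}=o(\alpha(\sigma^2)).\qquad\square$$

Let $\Pr_r$ be the law of $Z=(s_iY_i)_{i\in I}$, where the $Y_i$ are independent Poisson variables of mean $r$. Let $\nu_{r,\omega}$ be this law conditioned on $Z\in\omega+\Lambda$.

Call $s$ *balanced* for the list if its restriction to $I$ has $\|\bar s\|\le L$. Call $\omega$ *central* if $\|\bar\omega\|\le L\sqrt{p_0}$; this depends only on the coset of $\omega$. In that case $\bar\omega\cdot\bar s$ and $p_0\|\bar s\|^2$ are $o(1)$. For balanced $s$, central $\omega$, and $\delta p_0/2\le r\le p_0$, Proposition 5 thus gives

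$$\Pr_r(\omega+\Lambda)=(1+o(1))\,\alpha(r)\,e^{-\|\bar\omega\|^2/(2r)},\qquad\Pr_r(\Lambda)\ge e^{-L}.\tag{7}$$

**PROPOSITION 6.** *Let $s$ be balanced and $p_0/2\le p\le p_0$. Under $\Pr_p$, the vector $Y$ is $p$-regular except with probability $e^{-\Omega(L^3)}$, and $Z$ is central except with probability at most $e^{-2L}$.*

PROOF OF PROPOSITION 6. We use Bernstein's inequality. If $|c_i|\le c$ and $\sum_ic_iY_i$ has variance at most $\sigma^2$, it deviates from its mean by $t$ or more with probability at most $2\exp(-t^2/(2\sigma^2+ct))$.

Take an orthonormal basis of $V$. By (b), its entries are at most $\tau/\rho$ in absolute value. For two basis vectors $v,v'$, use $c_i=v_iv_i'$, $\sigma^2=p\tau^2/\rho^2$, and $t=\tau p/L$. The exponent is $\Omega(p\rho^2/L^2)=\Omega(L^3)$. Since $d\le L$, these entrywise bounds give the first part of (6).

For a fixed $\theta\in\mathcal G\setminus\mathcal B$, the sum $\sum_iY_i\langle\theta_i\rangle^2$ has mean at least $p\rho^2$. It falls below $p\rho^2/2$ with probability $e^{-\Omega(L^5)}$. By (a) and (b), $\mathcal G$ is covered by $|\Gamma|n^d=e^{o(L)}$ cells of coordinatewise diameter at most $1/n$. Apply the estimate at one point of $\mathcal G\setminus\mathcal B$ in each cell that has one. Except with probability $e^{-n}$ we have $\sum_iY_i\le n$, and then the square root of the sum varies by at most one within a cell. This gives the second part of (6).

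Finally, if $Z$ is not central, some basis vector has $|v\cdot Z|>L\sqrt{p_0/d}$. The mean of $v\cdot Z$ is at most $p_0L$ in absolute value, and its variance is $p$. The probability is therefore at most $2d\,e^{-\Omega(L^2/d)}$. This is below $e^{-2L}$ because $d=o(L)$. □

The next proposition moves the conditioning from a coset back to the lattice itself.

**PROPOSITION 7.** *Let $s$ be balanced, $\omega$ central, and $p_0/2\le p\le p_0$. Let $D\sim\nu_{\delta p,\omega}$ and $W\sim\nu_{(1-\delta)p,0}$ be independent. Then every set $\mathcal E\subseteq\mathbb Z^I$ satisfies*

$$\Pr(D+W\in\mathcal E)\ge(1-o(1))\,\nu_{p,\omega}(\mathcal E)-e^{-L}.$$

PROOF OF PROPOSITION 7. Take independent $D'\sim\Pr_{\delta p}$ and $W'\sim\Pr_{(1-\delta)p}$. Their sum $Z$ has law $\Pr_p$. Given $Z=z$, the variables $|D_i'|$ are independent binomials with parameters $|z_i|$ and $\delta$. The density of $D+W$ with respect to $\nu_{p,\omega}$ at $z$ is

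$$\frac{\Pr(D'\in\omega+\Lambda\mid Z=z)\,\Pr_p(\omega+\Lambda)}{\Pr_{\delta p}(\omega+\Lambda)\,\Pr_{(1-\delta)p}(\Lambda)}.$$

Suppose that $(|z_i|)$ is $p$-regular. Since $\bar z=\bar\omega$, Proposition 5 applies with $r=\delta p$ and $h=(1-\delta)\bar\omega$. The first factor equals

$$(1+o(1))\,\alpha(\delta(1-\delta)p)\,e^{-(1-\delta)\|\bar\omega\|^2/(2\delta p)}.$$

Insert (7) for the other three factors. The factors $\alpha$ cancel, and so do the exponentials. The density is thus $1+o(1)$.

By Proposition 6 and (7), the remaining $z$ have $\nu_{p,\omega}$-probability at most $e^{-\Omega(L^3)+O(L^2)}\le e^{-L}$. □

### A.3. Symmetry and Parity

**PROPOSITION 8.** *For all but a fraction $2^{-K-2}$ of the sign vectors $s$, the following holds for every list. The vector $s$ is balanced, and*

$$\nu_{p,0}\{z:a\cdot z\ge0\}\ge1/3$$

*for every row $a$ of $P$ and every $p=(1-\delta)^jp_0$ with $0\le j\le60K$.*

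PROOF OF PROPOSITION 8. The sets $I$, $V$, and $\Lambda$ do not depend on $s$. For a fixed list, Hoeffding's inequality shows that a random $s$ is unbalanced with probability at most $2d\,e^{-L^2/(2d)}$, or zero if $d=0$.

Fix also $a$ and $p$. Let $\mathcal S$ be the set of balanced sign vectors that violate the inequality, and put $\mathcal E=\{z\in\Lambda:a\cdot z\le0\}$. We show the dependence on signs by a superscript. For $s,s'\in\mathcal S$, equation (7) gives

$$\Pr_p^{s}(\mathcal E)\ge(\tfrac23-o(1))\alpha(p),\qquad\Pr_p^{-s'}(\mathcal E)=\Pr_p^{s'}(-\mathcal E)\le(\tfrac13+o(1))\alpha(p).$$

By (b), each unit vector $e_i$ is central. The Poisson identity $\mathbb E[Y\phi(Y)]=p\,\mathbb E\phi(Y+1)$ and (7) give

$$\Pr_p^s(Z\in\Lambda,\ Z_i\ne0)\le p\Pr_p^s(Z+s_ie_i\in\Lambda)\le2p\,\alpha(p).$$

An outcome that vanishes wherever $s$ and $-s'$ differ has the same probability under both laws. Hence $s$ and $-s'$ differ in at least $1/(8p)$ coordinates.

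By the bounded differences inequality, two subsets of the cube of equal measure at Hamming distance $t$ have measure at most $e^{-t^2/(2n)}$. Applied to $\mathcal S$ and $-\mathcal S$, this bounds the measure of $\mathcal S$ by $e^{-L^4/128}$. A union bound over the $e^{O(L)}$ lists, rows, and rates completes the proof, since $d=O(K\log K)$. □

**PROPOSITION 9.** *Let $s$ be balanced, $b\in\mathbb Z^n$, and $r_1,r_2\in[\delta p_0/2,p_0]$. If $D_1\sim\nu_{r_1,0}$ and $D_2\sim\nu_{r_2,0}$ are independent, then $\Pr(b+D_1+D_2\in P)\le1/2+o(1)$.*

PROOF OF PROPOSITION 9. We use the Cauchy–Schwarz argument familiar from two-source extractors (Chor and Goldreich 1988). With $A$ the adjacency matrix of the graph,

$$Q(b+z_1+z_2)=Q(b+z_1)+Q(b+z_2)-Q(b)+z_1^{\mathsf T}Az_2.$$

Let $Z_1\sim\Pr_{r_1}$ and $Z_2,Z_2'\sim\Pr_{r_2}$ be independent. By (7), there are functions $\phi,\psi$ bounded by one in absolute value such that

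$$\big|\mathbb E(-1)^{Q(b+D_1+D_2)}\big|\le e^{2L}\big|\mathbb E\,\phi(Z_1)\psi(Z_2)(-1)^{Z_1^{\mathsf T}AZ_2}\big|.$$

The square of the last expectation is at most

$$\mathbb E_{Z_2,Z_2'}\big|\mathbb E_{Z_1}(-1)^{Z_1^{\mathsf T}A(Z_2+Z_2')}\big|=\mathbb E\,e^{-2r_1T},$$

where $T$ counts the coordinates in $I$ at which $A(Z_2+Z_2')$ is odd.

Let $U$ be the set of odd coordinates of $Z_2+Z_2'$. Its size is binomial with mean $\Theta(r_2n)$. Thus $1\le|U|\le n/100$ except with probability $e^{-\Omega(L^{22})}$. For such $U$, the choice of the graph gives $T\ge n/5$. The whole expectation is therefore $e^{-\Omega(L^{22})}$, and each parity of $Q(b+D_1+D_2)$ has probability $1/2+o(1)$. Only one parity occurs in $P$. □

### A.4. The Iteration

PROOF OF PROPOSITION 2. Choose $x^0\in\{0,1\}^n$ uniformly, put $s_i=1-2x_i^0$, and draw $Z\sim\Pr_{p_0}$ on all $n$ coordinates. With probability at least $1-np_0^2\ge1/2$, every $Y_i$ is at most one. Given such a $Y$, the point $x^0+Z$ is uniform on the cube. Hence $\Pr(x^0+Z\in P)\ge2^{-K-1}$. We can therefore fix $x^0$ so that the conclusion of Proposition 8 holds and $\Pr_{p_0}(x^0+Z\in P)\ge2^{-K-2}$.

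A *state at stage $t$* consists of a list of $t$ queries and a point $b\in\mathbb Z^n$ with $s_i(b_i-x_i^0)\ge0$ for all $i$. Its rate is $p=(1-\delta)^{3t}p_0$, and its *density* is

$$g=\nu_{p,0}\{z:b+z\in P\}.$$

For $t\le20K$, the rate is at least $p_0/2$. We have a state at stage 0 with density at least $2^{-K-2}$. We show that a state at stage $t<20K$ with density $g\ge2^{-K-2}$ yields one at stage $t+1$ with density at least $1.05g$. This is a contradiction, since $1.05^{20K}2^{-K-2}>1$.

*Step 1: find an inequality.* Put $p'=(1-\delta)^2p$. Take independent $D_1\sim\nu_{\delta p,0}$, $D_2\sim\nu_{\delta(1-\delta)p,0}$, and $W\sim\nu_{p',0}$, and put $b'=b+D_1+D_2$. Two applications of Proposition 7 give

$$\Pr(b'+W\in P)\ge(1-o(1))g.$$

Choose a defining halfspace $H$ of $P$, as a function of $b'$, that excludes $b'$ whenever $b'\notin P$. By Proposition 9, this happens with probability at least $1/2-o(1)$. When it does, Proposition 8 shows that $b'+W\notin H$ with conditional probability at least $1/3$. Hence $\Pr(b'+W\in H)\le5/6+o(1)$.

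For a set $C$ and a fixed $b'$, define

$$\Phi(C)=\mathbb E_W\big[(1_P(b'+W)-1.1g)\,1_C(b'+W)\big].$$

Since $P\subseteq H$, the average of $\Phi(H)$ over $b'$ is at least $(1/12-o(1))g$. Fix $b'$ with $\Phi(H)\ge g/13$.

Some outcome $b'+W$ then lies in the cube. Both $b'-x^0$ and $W$ have the sign pattern $s$, so $b'$ lies in the cube too. By (7) and the Poisson tail bound, $\Pr(b'+W\notin\mathcal D)\le e^{L-n}$.

*Step 2: replace it by congruences.* Points outside $\mathcal D$ are outside $P$ and make no positive contribution to $\Phi$. By Proposition 3, some piece $C$ of $H\cap\mathcal D$ has $\Phi(C)\ge g/(13n^5)$.

For a prime $q$, let $C_q\subseteq\mathbb Z^n$ be defined by the two equations of $C$ taken modulo $q$. A point of $\mathcal D\setminus C$ misses one equation by a nonzero integer of absolute value at most $4n2^{n^2}$. It therefore lies in $C_q$ for at most $2n^2$ primes. There are at least $n^8$ primes up to $n^9$, so one of them satisfies

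$$\Pr(b'+W\in C_q\setminus C)\le2n^{-6}+e^{L-n}.$$

Since the integrand of $\Phi$ is at least $-1.1g$, this prime has $\Phi(C_q)\ge g/(14n^5)$.

*Step 3: pass to a coset.* Append the corresponding query to the list, and let $I'$ and $\Lambda'$ belong to the new list. By Proposition 4(d), $\Lambda$ splits into cosets of $\Lambda'$. The event $b'+W\in C_q$ is a union of these cosets.

Each coset fixes $W$ outside $I'$ and confines its restriction to $I'$ to some $\omega+\Lambda'$. By Proposition 6 for the new list and (7) for the old one, the cosets with noncentral $\omega$ have total probability at most $e^{-L}=o(g/n^5)$. Hence some coset with central $\omega$ makes a positive contribution to $\Phi(C_q)$. Conditioned on it, $b'+W$ lies in $P$ with probability above $1.1g$, and the restriction of $W$ to $I'$ has the law $\nu_{p',\omega}$ of the new list.

*Step 4: return to the lattice.* Apply Proposition 7 for the new list. It replaces this restriction by $D+W'$, with $W'\sim\nu_{(1-\delta)p',0}$ independent of $D$, and keeps the probability of $P$ at least $1.05g$. Fix a value of $D$ for which this bound still holds. Add $D$ and the fixed coordinates of $W$ to $b'$. The resulting point and the new list form the required state. □
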